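\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\overline{\R}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\lin}{lin}

\title{Interior-point regularity conditions without the Krein--\v Smulian property: a barrelled example under Jensen's diamond principle}
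\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In a locally convex space with the Krein--\v Smulian property, the classical interior-point conditions give strong duality for all lower semicontinuous convex problems with a barrelled space of perturbations. The linear version of this statement has a converse, due to Pt\'ak. We show that, under Jensen's principle $\diamondsuit$, the convex version has none. Assuming $\diamondsuit$, we construct a separable Montel space in which these conditions always give stable strong duality, and in which the Attouch--Brezis theorem holds, although the Krein--\v Smulian property fails even for absolutely convex sets. Two further examples need no additional axiom. They show that hypercompleteness does not suffice for convex duality, and that Pt\'ak's property does not suffice for even convex problems under an interior-point condition of near-openness type.

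\section{Introduction}

The generalized interior-point conditions of convex optimization combine two kinds of hypotheses. One concerns the position of the origin in the set of feasible perturbations. The other asks that the functions be lower semicontinuous and that the spaces be Fr\'echet (see \cite{Rock, Rob, AB, Zal}). The second kind cannot simply be omitted (see \cite{Wach}). Bo\c t and Csetnek \cite{BC} compare these conditions with others that use the quasi interior and are valid in all separated locally convex spaces, at the price of an additional requirement involving the optimal value. Their comparison takes place mainly in Fr\'echet spaces, and it leads to the question studied here: which property of the space do the classical conditions really need?

There is a natural candidate. The argument of Attouch and Brezis \cite{AB} shows that certain convex sets in the dual space meet all weak$^*$ closed equicontinuous sets in closed sets, and concludes by the Krein--\v Smulian theorem. It applies to every space with the Krein--\v Smulian property. For linear relations only subspaces of the dual occur, and Pt\'ak \cite{Ptak} proved that the corresponding property for subspaces is necessary as well as sufficient for the open mapping theorem. Kelley \cite{Kel} studied the intermediate property for absolutely convex sets, called hypercompleteness. One might therefore expect convex duality to characterize the Krein--\v Smulian property, at least among barrelled spaces.

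Our main result, Theorem \ref{main}, says that this is false under Jensen's principle $\diamondsuit$. We say that a space has \emph{property $(D)$} if a weak interior-point condition guarantees stable strong duality for every lower semicontinuous convex problem posed on it. This condition follows from the usual core condition whenever the space of perturbations is barrelled. One has
\begin{equation}\label{scheme}
\mbox{Krein--\v Smulian}\ \Rightarrow
\begin{array}{c}\mbox{property }(D)\\[2mm] \mbox{hypercomplete}\end{array}
\Rightarrow\ \mbox{Pt\'ak}.
\end{equation}
Assuming $\diamondsuit$, we construct a separable Montel space that has property $(D)$ and is not hypercomplete. Conversely, an explicit linear program shows that a product of lines, which is hypercomplete, may fail $(D)$. Under $\diamondsuit$ the two middle properties in \eqref{scheme} are thus incomparable and all four implications are strict, already for barrelled spaces. Since $\diamondsuit$ holds in G\"odel's constructible universe, the expected converse is not provable in ZFC, provided ZFC is consistent. We do not know whether $\diamondsuit$ can be removed from Theorem \ref{main}.

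The closest earlier results separate other classes of this type. Shavgulidze \cite{Sha} gave a hypercomplete space without the Krein--\v Smulian property, and Valdivia \cite{Val} gave a $B_r$-complete space that is not a Pt\'ak space. Our space is in particular a Pt\'ak space that is not hypercomplete. This alone decides nothing about duality: in Theorem \ref{gowers} we obtain, without additional axioms, a Pt\'ak space in which the weak interior-point condition fails to give stable strong duality for an even convex function. The main construction borrows two devices from set-theoretic topology. The first is Ostaszewski's use of $\diamondsuit$ to insert convergent sequences \cite{Ost}. The second is the method of Hajnal and Juh\'asz \cite{HJ} of making all later coordinates generic over a given countable set. Pathological Montel spaces were built by recursion already in \cite{AK}.

Section 2 fixes the notation. In Section 3 we recall the completeness notions and study the convex sets that arise in duality proofs. Section 4 contains the general duality results and the two examples that need no additional axiom. The main construction occupies Section 5, and Section 6 gives its consequences for Fenchel and Lagrange duality.

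\section{Preliminaries}

All spaces are real, all locally convex spaces are separated, and $\N=\{1,2,\ldots\}$. The dual $X^*$ of a locally convex space $X$ carries the weak$^*$ topology $w(X^*,X)$ unless we say otherwise. For a set $A$ in either member of a dual pair we write $\co A$, $\cone A$, $\lin A$, $\cl A$, $A^\circ$ and $A^\perp$ for its convex hull, conic hull, linear hull, closure, polar and annihilator. The indicator function of $A$ is $\delta_A$, the conjugate of a function $f$ is $f^*$, and $\pr$ denotes a coordinate projection.

Let $A\subseteq X$ be convex with $0\in A$. Then $0\in\core A$ means that $\cone A=X$, $0\in\sqri A$ means that $\cone A$ is a closed subspace, and $0\in\qi A$ means that $\cone A$ is dense. A space is \emph{barrelled} if every closed, absolutely convex and absorbing set is a neighbourhood of $0$. It is a \emph{Montel space} if, in addition, its closed bounded sets are compact. For standard facts we refer to \cite{Sch}.

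We use the Mackey--Arens theorem in the following form. Let $(X,F)$ be a separated dual pair. Let $\K$ be a cover of $F$ by absolutely convex $w(F,X)$-compact sets such that the sum of any two members lies in a member. Under the topology of uniform convergence on the members of $\K$, the dual of $X$ is $F$, and the equicontinuous sets are the subsets of members of $\K$.

As usual, $\omega_1$ is the first uncountable ordinal, and an ordinal is identified with the set of its predecessors. A subset of $\omega_1$ is \emph{stationary} if it meets every closed unbounded subset. If a stationary set is split into countably many parts, one part is stationary. By Fodor's lemma, a map $\varphi$ on a stationary set with $\varphi(\alpha)<\alpha$ is constant on a stationary subset. The principle $\diamondsuit$ asserts that there are sets $\Delta_\alpha\subseteq\alpha$, $\alpha<\omega_1$, such that $\{\alpha:A\cap\alpha=\Delta_\alpha\}$ is stationary for every $A\subseteq\omega_1$. It implies the continuum hypothesis. All of this can be found in \cite{Kun}.

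\section{Generalized completeness notions}

Let $X$ be a locally convex space. A set $Q\subseteq X^*$ is \emph{nearly closed} if $Q\cap K$ is closed for every closed equicontinuous $K\subseteq X^*$. The space $X$
\begin{itemize}
\item has the \emph{Krein--\v Smulian property} if every nearly closed convex set is closed;
\item is \emph{hypercomplete} if every nearly closed absolutely convex set is closed;
\item is a \emph{Pt\'ak space} if every nearly closed subspace is closed.
\end{itemize}
The Krein--\v Smulian theorem states that Fr\'echet spaces have the first property. Near closedness is preserved by translations and by nonzero multiples. A nearly closed set meets each finite-dimensional subspace in a closed set.

\begin{lemma}\label{cyl}
A nearly closed convex set $Q$ that contains a translate $z+M$ of a closed subspace $M$ of finite codimension is closed.
\end{lemma}

\pf For $q\in Q$ and $m\in M$, the points $(1-t)q+t(z+m/t)$ of $Q$ lie in a finite-dimensional space and tend to $q+m$ as $t\downarrow0$. Hence $Q+M=Q$. If $L$ is a complement of $M$, then $Q$ is the preimage of the closed set $Q\cap L$ under the continuous projection onto $L$ along $M$.\epf

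The nearly closed sets that occur in duality theory have a special form. Let $Y$ be another locally convex space. We call $G\subseteq X^*\times Y^*$ \emph{locally equicontinuous} if $G\cap(K\times Y^*)$ is equicontinuous for each equicontinuous $K\subseteq X^*$. We call $Q\subseteq X^*$ \emph{liftable} if $Q=\pr_{X^*}G$ for some $Y$ and some closed, convex, locally equicontinuous $G$. Translates of liftable sets are liftable. A liftable set is convex and nearly closed, because for closed equicontinuous $K$ the set $Q\cap K$ is the projection of the compact set $G\cap(K\times Y^*)$.

The next result will allow us to distinguish liftable sets from other nearly closed sets. The iteration in its proof is that of Banach's open mapping theorem.

\begin{proposition}\label{lift}
Let $X$ be a Pt\'ak space, $Q\subseteq X^*$ a liftable set and $M\subseteq X^*$ a closed subspace. Suppose that $Q\cap M$ contains an absolutely convex set $D$ that is dense in $M$ and absorbs every equicontinuous subset of $M$. Then $M\subseteq Q$.
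\end{proposition}

\pf Write $Q=\pr_{X^*}G$ as above. The set $G_0=G\cap(\{0\}\times Y^*)$ is nonempty, convex, equicontinuous and compact. Therefore
$$H=(G-G_0)\cap(G_0-G)\cap(M\times Y^*)$$
is closed, absolutely convex and locally equicontinuous, and $\pr_{X^*}H\subseteq Q$. For $q\in D$ choose $(q,y_1^*),(-q,y_2^*)\in G$. Their midpoint belongs to $G_0$, so $(q,(y_1^*-y_2^*)/2)\in H$. Thus $D\subseteq\pr_{X^*}H$ and $\pr_{X^*}(\lin H)=M$.

Suppose that $p\in M\setminus Q$, and put $L=\R p\times Y^*$ and $H_1=H\cap L$. Since $\pr_{X^*}H_1\subseteq[-p,p]$, the set $H_1$ is equicontinuous, and $H_1^\circ$ is a neighbourhood of $0$ in $X\times Y$. By the bipolar theorem,
$$H_1^\circ=\cl(H^\circ+L^\perp)\subseteq H^\circ+L^\perp+\tfrac12H_1^\circ .$$
Take $x\in X$ with $\langle p,x\rangle=1$, so that $(x,0)\in H_1^\circ$. Repeated use of the inclusion gives $w_0,w_1,\ldots\in H^\circ$ with
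$$(x,0)-\sum_{i<n}2^{-i}w_i\in L^\perp+2^{-n}H_1^\circ\quad\forall n\in\N.$$
The series $\Theta=\sum_{i\ge0}2^{-i}w_i$ converges uniformly on $H$. It defines a linear functional on $\lin H$ that is continuous on each $nH$, satisfies $|\Theta|\le2$ on $H$, and agrees with $(x,0)$ on $L\cap\lin H=\bigcup_n nH_1$. In particular, $\Theta$ vanishes at the points of $\lin H$ whose first component is $0$. So $\Theta=\theta\circ\pr_{X^*}$ for a linear functional $\theta$ on $M$ with $\theta(p)=1$ and $|\theta|\le2$ on $D$.

Let $K$ be closed and equicontinuous, and choose $n$ with $K\cap M\subseteq nD$. Then
$$K\cap\ker\theta=\pr_{X^*}\big(nH\cap(K\times Y^*)\cap\ker\Theta\big)$$
is compact. As $X$ is a Pt\'ak space, $\ker\theta$ is closed and $\theta$ is continuous on $M$. Being bounded on the dense set $D$, it is zero. This contradicts $\theta(p)=1$.\epf

\section{General strong duality results}

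Let $X,Y$ be locally convex spaces and let $\Phi:X\times Y\to\B$ be proper and convex. As in \cite{BC}, we consider the pair
$$(P_\Phi)\ \ \inf_{x\in X}\Phi(x,0),\qquad\qquad (D_\Phi)\ \ \sup_{y^*\in Y^*}\{-\Phi^*(0,y^*)\},$$
with optimal values $v(P_\Phi)$ and $v(D_\Phi)$. \emph{Stable strong duality} means that
\begin{equation}\label{ssd}
(\Phi(\cdot,0))^*(x^*)=\min_{y^*\in Y^*}\Phi^*(x^*,y^*)\quad\forall x^*\in X^*.
\end{equation}
For $x^*=0$ this says that $v(P_\Phi)=v(D_\Phi)$ and that $(D_\Phi)$ has a solution. We work with the following condition, which is the convex form of Pt\'ak's near openness and makes no assumption on the spaces:
\begin{center}
\begin{tabular}{r|l}
$(RC_0^\Phi)$ & $\Phi$ is lower semicontinuous, and there are $x_0\in X$ and $r\in\R$ with\\
& $\Phi(x_0,0)\le r$ such that $0\in\inte\cl S_U$ for every neighbourhood $U$ of $0$,\\
& where $S_U=\{y\in Y:\exists x\in x_0+U \mbox{ with }\Phi(x,y)\le r\}$.
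\end{tabular}
\end{center}
We say that $X$ has \emph{property $(D)$} if \eqref{ssd} holds for every locally convex space $Y$ and every proper convex $\Phi$ that fulfills $(RC_0^\Phi)$.

Clearly $(RC_0^\Phi)$ implies $0\in\qi(\pr_Y\dom\Phi)$, the quasi interior requirement of \cite{BC}. Its relation to the classical conditions is as follows.

\begin{proposition}\label{class}
Let $\Phi$ be proper, convex and lower semicontinuous, with $0\in\pr_Y\dom\Phi$.
\begin{enumerate}
\item[(i)] If $Y$ is barrelled and $0\in\core(\pr_Y\dom\Phi)$, then $(RC_0^\Phi)$ holds.
\item[(ii)] If $X$ has property $(D)$ and $Y_0=\cone(\pr_Y\dom\Phi)$ is a barrelled subspace of $Y$, then \eqref{ssd} holds.
\end{enumerate}
\end{proposition}

\pf (i) Choose $x_0$ with $\Phi(x_0,0)<+\infty$, put $r=\Phi(x_0,0)+1$, and let $U$ be a convex neighbourhood of $0$. Given $y\in Y$, there are $s>0$ and $x\in X$ with $\Phi(x,sy)<+\infty$. Convexity on the segment from $(x_0,0)$ to $(x,sy)$ gives $tsy\in S_U$ for small $t>0$. So $S_U$ is convex and absorbing, and $\cl S_U\cap(-\cl S_U)$ is a neighbourhood of $0$.

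(ii) Apply (i) to the restriction of $\Phi$ to $X\times Y_0$, and extend the resulting multipliers to $Y$ by the Hahn--Banach theorem.\epf

The next lemma isolates the argument of Attouch and Brezis.

\begin{lemma}\label{level}
Let $\Phi$ be proper and convex and fulfill $(RC_0^\Phi)$. Then the infimum
$$\kappa(x^*)=\inf_{y^*\in Y^*}\Phi^*(x^*,y^*)$$
is attained for each $x^*$, and the sets $\{\kappa\le t\}$, $t\in\R$, are liftable. Moreover, \eqref{ssd} holds if and only if all these sets are closed.
\end{lemma}

\pf The set $G_t=\{\Phi^*\le t\}$ is closed and convex. Let $K\subseteq X^*$ be equicontinuous. Choose a neighbourhood $U$ of $0$ and a constant $c$ such that $|\langle x^*,x\rangle|\le c$ for $x^*\in K$ and $x\in x_0+U$. If $(x^*,y^*)\in G_t$ and $x^*\in K$, the Young--Fenchel inequality gives $\langle y^*,y\rangle\le t+r+c$ on $S_U$, hence on the neighbourhood $\cl S_U$. Thus $G_t$ is locally equicontinuous. In particular, $\Phi^*(x^*,\cdot)$ has compact sublevel sets. So the infimum is attained and $\{\kappa\le t\}=\pr_{X^*}G_t$.

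The function $\kappa$ is convex. It is proper, because $\Phi^*$ is proper and $\kappa\ge\langle\cdot,x_0\rangle-r$. Its conjugate is $\Phi^{**}(\cdot,0)=\Phi(\cdot,0)$. By the Fenchel--Moreau theorem, $\kappa=(\Phi(\cdot,0))^*$ exactly when $\kappa$ is lower semicontinuous.\epf

We can now justify \eqref{scheme}. Part (iii) below is Pt\'ak's theorem in the language of duality.

\begin{theorem}\label{general}
Let $X$ be a locally convex space.
\begin{enumerate}
\item[(i)] If all liftable subsets of $X^*$ are closed, in particular if $X$ has the Krein--\v Smulian property, then $X$ has property $(D)$.
\item[(ii)] If $X$ is hypercomplete, then $(RC_0^\Phi)$ implies \eqref{ssd} for every $Y$ and every even proper convex $\Phi$.
\item[(iii)] $X$ is a Pt\'ak space if and only if $(RC_0^\Phi)$ implies \eqref{ssd} for every $Y$ and every indicator function $\Phi$ of a subspace of $X\times Y$.
\end{enumerate}
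\end{theorem}

\pf If $\Phi$ is even, so is $\kappa$. If $\Phi$ is the indicator function of a subspace, so is $\kappa$. Hence Lemma \ref{level} gives everything except the ``if'' part of (iii).

Let $L\subseteq X^*$ be a nearly closed subspace. Give $Y=X/L^\perp$ the topology of uniform convergence on the sets $L\cap U^\circ$, where $U$ runs through the absolutely convex neighbourhoods of $0$. Then $Y^*=L$, the quotient map $T$ is continuous, and $\cl T(U)=(L\cap U^\circ)^\circ$ is a neighbourhood of $0$. So the indicator function $\Phi$ of the graph of $T$ fulfills $(RC_0^\Phi)$. Here $\kappa=\delta_L$, and \eqref{ssd} forces $L$ to be closed.\epf

Evenness cannot be omitted in (ii), even when $Y$ is barrelled and every per\-tur\-bation is feasible.

\begin{example}\label{lp}\rm
Let $\Gamma$ be the disjoint union of $\N$ and $\N^{\N}$, and let $X=\R\times\R^\Gamma$ with the product topology. This space is barrelled. It is hypercomplete, because a nearly closed absolutely convex set is the closed unit ball of a seminorm on its linear hull, and every linear functional on $X^*$ is continuous.

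Put $S=\N\times\N^{\N}$ and $A(t,x)_{n,a}=t+(x_n+x_a)/a(n)$ for $(n,a)\in S$. Let $Y$ consist of all $y\in\R^S$ such that $|y|\le A(t,x)$ for some $(t,x)\ge0$, with the topology of pointwise convergence. Then $Y^*$ is the space of finitely supported functions on $S$.

The space $Y$ is barrelled. Indeed, every infinite subset of $S$ contains a countably infinite set $S_0$ on which one of the two projections is injective, and then $\R^{S_0}\subseteq Y$. By the Banach--Steinhaus theorem in $\R^{S_0}$, the union of the supports of a pointwise bounded family in $Y^*$ cannot contain $S_0$. This union is therefore finite, and the family is equicontinuous.

Define $\Phi((t,x),y)=t$ if $A(t,x)\ge y$, and $\Phi=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous, and $\pr_Y\dom\Phi=Y$. If $A(t,x)\ge0$, choose $a$ with $a(n)\ge n(1+|x_n|)$ and let $n\to\infty$ to get $t\ge0$. Thus $v(P_\Phi)=0$. Every finitely supported $y$ is feasible with $t=0$, so $\Phi^*(0,y^*)=+\infty$ for $y^*\ne0$. The constant function $y=-s$ is feasible with $t=-s$, so $\Phi^*(0,0)=+\infty$ as well. Hence $v(D_\Phi)=-\infty$, and $X$ fails $(D)$ by Proposition \ref{class}(i).
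\end{example}

Nor can hypercompleteness be replaced by Pt\'ak's property in (ii). To see this we use two published results. Gowers \cite{Gow} constructed an infinite-dimensional Banach space $W$ with a boundedly complete basis that contains no copy of $\ell^1$ and whose infinite-dimensional closed subspaces all have nonseparable dual (see also the introduction of \cite{AAT}). In particular, $W$ is separable and $W=Z^*$ for a Banach space $Z$. Odell and Rosenthal \cite{OR} proved that if a separable Banach space $L$ contains no copy of $\ell^1$, then each element of $L^{**}$ is the weak$^*$ limit of a sequence in $L$.

\begin{theorem}\label{gowers}
There are a Pt\'ak space $X$, a locally convex space $Y$ and a seminorm $\Phi$ on $X\times Y$ for which $(RC_0^\Phi)$ holds and \eqref{ssd} fails.
\end{theorem}

\pf Let $P:W^{**}\to W$ be restriction to $Z$. For $A\subseteq W$ let $\widetilde A$ be its $w(W^{**},W^*)$-closure. Let $\mathcal L$ be the family of norm closed subspaces of $W$ that are not $w(W,Z)$-closed. It is nonempty, since $W$ is not reflexive, and it has at most continuum many members. Let $L\in\mathcal L$. By the Krein--\v Smulian theorem its unit ball is not $w(W,Z)$-closed, so by compactness $\{w\in\widetilde L:Pw\in L\}$ is a proper subspace of $\widetilde L$. Also, $(I-P)\widetilde L$ is linearly isomorphic to the nonseparable Banach space $L^{**}/L$, so its dimension is at least the continuum.

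Fix $L\in\mathcal L$ and $w\in\widetilde L$ with $z=Pw\notin L$. Then $v=w-z\ne0$. Enumerate $\mathcal L$ as $(L_\alpha)_{\alpha<\mathfrak c}$. A vector space is not the union of two proper subspaces, so we can choose recursively $w_\alpha\in\widetilde L_\alpha$ with
$$Pw_\alpha\notin L_\alpha,\qquad v_\alpha=w_\alpha-Pw_\alpha\notin\lin\big(\{v\}\cup\{v_\beta:\beta<\alpha\}\big).$$
Then $v\notin N=\lin\{v_\alpha:\alpha<\mathfrak c\}$. Let $\K$ be the family of absolutely convex $w(W,Z)$-compact sets $K$ with $\widetilde K\subseteq W+N$. It covers $W$ and is stable under sums. Let $X$ be $Z$ with the topology of uniform convergence on the members of $\K$.

If a sequence $(c_k)$ in $W$ converges weak$^*$ to $u\in W^{**}$, then
\begin{equation}\label{hull}
\Big\{a_0u+\sum_{k\ge1}a_kc_k:\ \sum_{k\ge0}|a_k|\le1\Big\}
\end{equation}
is weak$^*$ compact in $W^{**}$. Its image $K$ under $P$ is $w(W,Z)$-compact and lies in the sum of \eqref{hull} and $[-1,1](u-Pu)$. So if $u-Pu\in N$, then $K\in\K$, and $(c_k)$ is an equicontinuous sequence in $X^*$ with limit $Pu$. It follows that every nearly closed subspace is norm closed. Taking $u=w_\alpha$ and $c_k\in L_\alpha$, we see that no $L_\alpha$ is nearly closed. Hence $X$ is a Pt\'ak space.

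Now choose $c_k\in L$ converging weak$^*$ to $w$, and let $C\subseteq L$ be their norm closed absolutely convex hull. Let $Y$ be $W^*$ with the topology of uniform convergence on the weakly compact absolutely convex subsets of $W$, so that $Y^*=W$. Put
$$\Phi(x,y)=\sup_k|\langle c_k,x+y\rangle| .$$
This is the support function of the closed convex set $\{(c,c):c\in C\}$. For $K\in\K$, formula \eqref{hull} and $v\notin N$ give $\widetilde C\cap\widetilde K\subseteq W$. So $C\cap K$ is weakly compact. With $x_0=0$, $r=1$ and $U=K^\circ\subseteq X$, the convex set $S_U$ contains $U$ and the polar of $C$ in $Y$. Hence $S_U^\circ\subseteq C\cap K$, and $\cl S_U$ is a neighbourhood of $0$. Thus $(RC_0^\Phi)$ holds. But $\kappa=\delta_C$ is not lower semicontinuous, because $c_k\to z\notin C$ in $X^*$.\epf

\section{Strong duality without the Krein--\v Smulian property}

We come to the main result.

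\begin{theorem}\label{main}
Assume $\diamondsuit$. There is a separable Montel space $X$ such that:
\begin{enumerate}
\item[(i)] every liftable subset of $X^*$ is closed, so $X$ has property $(D)$;
\item[(ii)] every closed subspace of $X$ is barrelled;
\item[(iii)] $X^*$ contains a nearly closed, absolutely convex, absorbing set $C\ne X^*$ that is dense, so $X$ is not hypercomplete and fails the Krein--\v Smulian property.
\end{enumerate}
\end{theorem}

The dual of $X$ will be a subspace $F$ of $\ell^1(\omega_1)$, and $C$ will be its unit ball for the $\ell^1$-norm. We arrange that a nearly closed convex set can fail to be closed only if it contains a ball of a closed affine subspace of finite codimension. For liftable sets, Proposition \ref{lift} then yields the whole affine subspace.

\subsection{Ladders}

Let $\|\cdot\|$ be the norm of $\ell^1(\omega_1)$ and let $u_\alpha$, $\alpha<\omega_1$, be its unit vectors. We write $\ell_\alpha$ for the space of vectors supported in $\alpha$. The decomposition of $f$ along $\gamma$ and $[\gamma,\omega_1)$ is written $f=f^{<\gamma}+f^{\ge\gamma}$. Put
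$$B_\gamma=\{f\in\ell^1(\omega_1):\ \|f^{<\gamma}\|\le1,\ 2\le\|f^{\ge\gamma}\|\le5\}.$$
A \emph{ladder} at a countable limit ordinal $\lambda$ is a sequence $(f_k)$, together with ordinals $\lambda_1<\lambda_2<\cdots$ of supremum $\lambda$, such that $f_k\in B_{\lambda_k}\cap\ell_{\lambda_{k+1}}$. It defines a bounded operator $R_\lambda:\ell^1(\N)\to\ell_\lambda$ by $R_\lambda a=\sum_ka_kf_k$. The vectors $f_k^{\ge\lambda_k}$ have disjoint supports, so
\begin{equation}\label{lower}
\|(R_\lambda a)^{\ge\lambda_j}\|\ge\sum_{k\ge j}2|a_k|-\sum_{k\ge j}|a_k|=\sum_{k\ge j}|a_k|\quad\forall j\in\N.
\end{equation}

We shall choose ladders at the members of a set $\Lambda$ of limit ordinals. They determine spaces $F_\alpha\subseteq\ell_\alpha$ as follows. Let $F_0=\{0\}$ and $F_{\alpha+1}=F_\alpha+\R u_\alpha$. For a limit ordinal $\lambda$ let $F_{<\lambda}=\bigcup_{\alpha<\lambda}F_\alpha$. If $\lambda\notin\Lambda$, put $F_\lambda=F_{<\lambda}$. If $\lambda\in\Lambda$, the ladder at $\lambda$ is required to lie in $F_{<\lambda}$, and
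$$F_\lambda=F_{<\lambda}+R_\lambda(\ell^1(\N)).$$
By \eqref{lower}, $R_\lambda a\in F_{<\lambda}$ only if $a$ is finitely supported. Induction on $\beta$, again with \eqref{lower}, gives
\begin{equation}\label{trace}
F_\beta\cap\ell_\alpha=F_\alpha\quad\mbox{for }\alpha\le\beta.
\end{equation}

Let $Z_\alpha$ be the space of linear functionals $\theta$ on $F_\alpha$ such that $\theta\circ R_\lambda$ is represented by an element of $c_0$ for each $\lambda\in\Lambda$ with $\lambda\le\alpha$. These functionals need not be norm continuous. By induction, each is determined by its values at the $u_\xi$, $\xi<\alpha$, so $Z_\alpha$ has at most continuum many elements.

Let $\K_\alpha$ be the countable family of all sets
\begin{equation}\label{compact}
K=\Big\{\sum_{\xi\in I}s_\xi u_\xi+\sum_{\lambda\in J}R_\lambda a^\lambda:\ |s_\xi|\le m,\ \|a^\lambda\|_1\le m\Big\},
\end{equation}
where $m\in\N$, and $I\subseteq\alpha$ and $J\subseteq\Lambda\cap[0,\alpha]$ are finite. These sets are norm bounded, they cover $F_\alpha$, and the sum of any two lies in a third. Under coordinatewise convergence, the parameters $(s_\xi),(a^\lambda)$ in \eqref{compact} form a compact metrizable space. Each $\theta\in Z_\alpha$ is a continuous function of the parameters.

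The following two lemmas hold for every choice of the ladders.

\begin{lemma}\label{ext}
Let $\alpha<\beta<\omega_1$, $\theta\in Z_\alpha$, $g\in F_\beta\setminus F_\alpha$ and $s\in\R$. Then $\theta$ has an extension in $Z_\beta$ that takes the value $s$ at $g$.
\end{lemma}

\pf We use induction on $\beta$. The statement includes the existence of extensions, as one may take $g=u_\alpha$.

Let $\beta=\gamma+1$. If $g\in F_\gamma$, extend $\theta$ to $F_\gamma$ with the required value and give $u_\gamma$ the value $0$. Otherwise take any extension in $Z_\gamma$ and adjust the value at $u_\gamma$. If $\beta$ is a limit ordinal outside $\Lambda$, extend $\theta$ successively along a cofinal sequence, prescribing the value at $g$ in the first step.

Let $\beta\in\Lambda$, with ladder $(f_k)$ and ordinals $(\beta_k)$. By \eqref{trace}, $f_k\in F_{\beta_{k+1}}\setminus F_{\beta_k}$. So any element of $Z_{\beta_j}$ can be extended successively to $F_{<\beta}$, with an arbitrary value at $f_j$ and the value $0$ at $f_k$ for all $k>j$. The formula
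$$\theta(f+R_\beta a)=\theta(f)+\sum_ka_k\theta(f_k),\qquad f\in F_{<\beta},$$
then defines an element of $Z_\beta$. It is unambiguous because $R_\beta a\in F_{<\beta}$ only for finitely supported $a$. If $g\in F_{<\beta}$, choose $j$ with $g\in F_{\beta_j}$ and start from an extension in $Z_{\beta_j}$ with the required value. Otherwise $g=f+R_\beta a$, where $a$ has infinite support. In that case choose $j$ with $\beta_j>\alpha$, $f\in F_{\beta_j}$ and $a_j\ne0$, and adjust the value at $f_j$.\epf

In particular, $Z_\alpha$ separates the points of $F_\alpha$. We give $Z_\alpha$ the topology of uniform convergence on the members of $\K_\alpha$. It is complete, and it embeds in a countable product of copies of $\R$ and $c_0$. Thus $Z_\alpha$ is a separable Fr\'echet space, and by the Mackey--Arens theorem its dual is $F_\alpha$.

\begin{lemma}\label{norm}
The norm of the vector in \eqref{compact} is a lower semicontinuous function of its parameters.
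\end{lemma}

\pf Let the parameters of $g_n$ converge to those of $g$, and let $\varepsilon>0$. Choose $j$ so large that the intervals $[\lambda_j,\lambda)$, $\lambda\in J$, are disjoint and the restriction of $g$ to their union has norm at most $\varepsilon$. Write $(f_k^\lambda)$ for the ladder at $\lambda$. Up to an error that tends to $0$ in norm,
$$g_n=g+\sum_{\lambda\in J}\sum_{k\ge j}b_{n,k}^\lambda f_k^\lambda$$
with summable coefficients. Let $\sigma_n$ be the sum of their absolute values. The parts $(f_k^\lambda)^{\ge\lambda_k}$ have norm at least $2$ and have disjoint supports inside our intervals. The remaining parts have norm at most $1$. Therefore
$$\|g_n\|\ge\|g\|-2\varepsilon+2\sigma_n-\sigma_n-o(1)\ge\|g\|-2\varepsilon-o(1),$$
which proves the claim.\epf

\subsection{The recursion}

Let $X$ be a vector space with Hamel basis $(e_\xi)_{\xi<\omega_1}$, and put $X_\alpha=\lin\{e_\xi:\xi<\alpha\}$. Write $F=\bigcup_{\alpha<\omega_1}F_\alpha$. A subset of $F$ is \emph{small} if it lies in some $F_\alpha$.

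\begin{proposition}\label{rec}
Assume $\diamondsuit$. The ladders and a bilinear form $\langle\cdot,\cdot\rangle$ on $F\times X$ can be chosen so that:
\begin{enumerate}
\item[(a)] for each $\alpha$, the restrictions to $F_\alpha$ of the functionals $\langle\cdot,x\rangle$, $x\in X$, are exactly the elements of $Z_\alpha$;
\item[(b)] every nonzero $x\in X$ is unbounded on $\{u_\alpha:\alpha<\omega_1\}$;
\item[(c)] if $A\subseteq F$ is not small, the elements of $X$ that are bounded above on $A$ span a finite-dimensional space;
\item[(d)] if $A\subseteq F$ and $0$ lies in the $w(F,X)$-closure of $A\cap B_\gamma$ for every $\gamma<\omega_1$, then $A$ contains one of the ladders.
\end{enumerate}
\end{proposition}

\pf Using the continuum hypothesis, we fix the following lists, all indexed by $\omega_1$:
\begin{itemize}
\item a list $(T_\alpha)$ of the countably infinite linearly independent subsets of $X$, each occurring uncountably often;
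\item a list $(\rho_\alpha)$ of the maps from finite subsets of $\omega_1$ to $\Q$, each occurring uncountably often;
\item a list $(\gamma(\alpha),\eta(\alpha))$ of all pairs of countable ordinals, with $\gamma(\alpha)\le\alpha$;
\item a list $(g_\xi)$ of the elements of $\ell^1(\omega_1)$.
\end{itemize}
Call $\alpha$ \emph{active} if $T_\alpha\subseteq X_\alpha$. With $(\Delta_\alpha)$ given by $\diamondsuit$, put $S_\alpha=\{g_\xi:\xi\in\Delta_\alpha\}$. As soon as $Z_\gamma$ has been defined, we enumerate it as $(\theta_{\gamma,\eta})_{\eta<\omega_1}$.

At stage $\beta$ we shall have the ladders at ordinals up to $\beta$ and a bilinear form on $F_\beta\times X_\beta$ that extends the earlier ones. We maintain that $\langle\cdot,x\rangle\in Z_\beta$ for all $x\in X_\beta$, and that
\begin{equation}\label{inv}
\mbox{for active }\alpha\le\beta\mbox{ and }f\in F_\beta\setminus F_\alpha\mbox{ there is }t\in T_\alpha\mbox{ with }\langle f,t\rangle>1.
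\end{equation}
Applying \eqref{inv} to $f/2$, one also finds $t\in T_\alpha$ with $\langle f,t\rangle>2$. At stage $0$ there is nothing to do.

\smallskip
\emph{The step from $\beta$ to $\beta+1$.} By Lemma \ref{ext} we may define $\langle\cdot,e_\beta\rangle$ on $F_\beta$ to be an element of $Z_\beta$ that extends $\theta_{\gamma(\beta),\eta(\beta)}$. It remains to define the linear functional $v=\langle u_\beta,\cdot\rangle$ on $X_{\beta+1}$. If the domain of $\rho_\beta$ lies in $\beta$, we begin by setting $v(e_\xi)=\rho_\beta(\xi)$ on that domain. For each active $\alpha\le\beta$, each $K\in\K_\beta$, each $n\in\N$ and each sign $\sigma\in\{-1,1\}$, we require some $t\in T_\alpha$ with
$$\sigma v(t)>n\Big(1+\sup_{f\in K}|\langle f,t\rangle|\Big).$$
There are countably many requirements. We meet them one at a time, choosing $t$ outside the finite-dimensional space on which $v$ is already defined. Afterwards we extend $v$ linearly to $X_{\beta+1}$. If $f\in K$ and $\sigma s\ge1/n$, the corresponding $t$ satisfies $\langle f+su_\beta,t\rangle>1$. So \eqref{inv} is preserved.

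\smallskip
\emph{The step at a limit ordinal $\lambda$.} The earlier stages give a form on $F_{<\lambda}\times X_\lambda$. We put $\lambda$ into $\Lambda$ exactly when $S_\lambda\subseteq F_{<\lambda}$ and, for each $\gamma<\lambda$, the origin lies in the $w(F_{<\lambda},X_\lambda)$-closure of $S_\lambda\cap B_\gamma$. If $\lambda\notin\Lambda$, the step is complete.

Suppose that $\lambda\in\Lambda$. Write $\lambda=\{\xi_1,\xi_2,\ldots\}$, and choose a sequence $K_1\subseteq K_2\subseteq\cdots$ that is cofinal under inclusion in $\bigcup_{\alpha<\lambda}\K_\alpha$. We define ordinals $\lambda_m$, vectors $f_m$ and finite sets $E_m\subseteq X_\lambda$ recursively, starting with $\lambda_0=0$ and $E_0=\emptyset$.

First choose $\lambda_m<\lambda$ above $\lambda_{m-1}$ and $\xi_m$, with $K_m\cup\{f_1,\ldots,f_{m-1}\}\subseteq F_{\lambda_m}$. Next choose
\begin{equation}\label{tiny}
f_m\in S_\lambda\cap B_{\lambda_m}\quad\mbox{with}\quad|\langle f_m,x\rangle|\le1/m\quad\forall x\in E_{m-1}.
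\end{equation}
For $j\le m$ consider
$$L_{j,m}=\Big\{f+\sum_{k\le m}a_kf_k:\ f\in K_j,\ \sum_{k\le m}|a_k|\le j,\ |a_j|\ge1/m\Big\}.$$
The last nonzero coefficient shows that no element of this set lies in $\ell_{\lambda_j}$. Let $i\le j$ be such that $\xi_i$ is active. Since $\xi_i<\lambda_j$, at each point of $L_{j,m}$ some $t\in T_{\xi_i}$ exceeds $2$. The parameters of $L_{j,m}$ form a compact space on which each $t$ is continuous, so finitely many $t$ suffice. Let $E_m$ consist of $E_{m-1}$, the vector $e_{\xi_m}$, and these finitely many $t$ for all $i\le j\le m$.

Then $(f_k)$ is a ladder at $\lambda$, and $\langle f_k,x\rangle\to0$ for each $x\in X_\lambda$ by \eqref{tiny}. The formula
$$\langle f+R_\lambda a,x\rangle=\langle f,x\rangle+\sum_ka_k\langle f_k,x\rangle$$
extends the form to $F_\lambda\times X_\lambda$, with $\langle\cdot,x\rangle\in Z_\lambda$.

To verify \eqref{inv}, let $\xi_i$ be active and let $g=f+R_\lambda a$, where $f\in F_{<\lambda}$ and $a$ has infinite support. Choose $j\ge\max\{i,\|a\|_1\}$ with $f\in K_j$ and $a_j\ne0$. Then choose $m\ge j$ with $|a_j|\ge1/m$. The vector $f+\sum_{k\le m}a_kf_k$ lies in $L_{j,m}$, so some $t\in T_{\xi_i}\cap E_m$ exceeds $2$ there. By \eqref{tiny},
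$$\langle g,t\rangle>2-\sum_{k>m}\frac{|a_k|}{k}\ge2-\frac{j}{m+1}>1.$$
This completes the recursion.

\smallskip
Property (a) follows from the definition of the functionals $\langle\cdot,e_\beta\rangle$. If $x=\sum_{\xi\in I}c_\xi e_\xi$, the values $\langle u_\alpha,x\rangle$ include $\sum_{\xi\in I}c_\xi\rho(\xi)$ for every $\rho\in\Q^I$. This gives (b). If infinitely many linearly independent vectors are bounded above on $A$, then after scaling there is an active $\alpha$ such that every $t\in T_\alpha$ is at most $1$ on $A$. By \eqref{inv}, $A\subseteq F_\alpha$, which proves (c).

Finally, let $A$ be as in (d). Consider the limit ordinals $\lambda$ with the following two properties. First, $g_\xi\in F_{<\lambda}$ whenever $\xi<\lambda$ and $g_\xi\in A$. Second, for each $\gamma<\lambda$, each finite $I\subseteq\lambda$ and each $n\in\N$, there is $\xi<\lambda$ with $g_\xi\in A\cap B_\gamma$ and $|\langle g_\xi,e_\eta\rangle|\le1/n$ for all $\eta\in I$. Both properties hold when $\lambda$ is closed under a suitable countable family of finitary functions on $\omega_1$, so they hold on a closed unbounded set. By $\diamondsuit$, one such $\lambda$ satisfies $\Delta_\lambda=\{\xi<\lambda:g_\xi\in A\}$. Then $\lambda\in\Lambda$, and its ladder lies in $S_\lambda\subseteq A$.\epf

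\subsection{The nearly closed convex sets}

By (a) and (b), the pair $(X,F)$ is separated. We give $X$ the topology of uniform convergence on the members of $\bigcup_\alpha\K_\alpha$. Then $X^*=F$, and the equicontinuous sets are the subsets of the sets \eqref{compact}. Every ladder is an equicontinuous sequence that converges to $0$. Put
$$C=\{f\in F:\|f\|\le1\}.$$

\begin{lemma}\label{ball}
The set $C$ is nearly closed and absorbs every equicontinuous set. For each finite-dimensional subspace $N\subseteq X$, the restriction map $\pi_N:F\to N^*$ sends $C$ onto $N^*$. Moreover, $C\cap M$ is dense in $M$ for every closed subspace $M\subseteq F$ of finite codimension.
\end{lemma}

\pf By Lemma \ref{norm}, the intersection of $C$ with a set \eqref{compact} is the continuous image of a compact set of parameters. So $C$ is nearly closed. It absorbs the sets \eqref{compact} because they are norm bounded.

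The set $\pi_N(C)$ is absolutely convex, and by (b) no nonzero linear functional on $N^*$ is bounded on it. As $N^*$ is finite-dimensional, $\pi_N(C)=N^*$. If $x\in X\setminus M^\perp$, apply this to $N=M^\perp+\R x$ to see that $x$ is unbounded on $C\cap M$. The bipolar theorem gives the last claim.\epf

\begin{proposition}\label{dich}
Let $Q\subseteq F$ be nearly closed and convex. If $Q$ is small, it is closed. Otherwise there are $z\in F$, $\varepsilon>0$ and a closed subspace $M\subseteq F$ of finite codimension such that
$$z+\varepsilon(C\cap M)\subseteq Q.$$
\end{proposition}

\pf By (a) and Lemma \ref{ext}, applied with $\theta=0$, each $F_\alpha$ is closed in $F$. By (a), its induced topology is $w(F_\alpha,Z_\alpha)$. If $Q\subseteq F_\alpha$, the Krein--\v Smulian theorem for the Fr\'echet space $Z_\alpha$ therefore shows that $Q$ is closed.

Suppose that $Q$ is not small. By \eqref{trace}, for each limit ordinal $\alpha$ there is $q_\alpha\in Q$ with $q_\alpha^{\ge\alpha}\ne0$. For some rational $r>0$ we have $3r\le\|q_\alpha^{\ge\alpha}\|\le4r$ on a stationary set. After scaling $Q$ we may assume that $r=1$. Choose finitely supported vectors $h_\alpha\in\ell_\alpha$ with rational coordinates and $\|q_\alpha^{<\alpha}-h_\alpha\|\le1/4$. By Fodor's lemma, stationarily many of them lie in one $\ell_\gamma$. Only countably many such vectors exist in $\ell_\gamma$, so stationarily many $h_\alpha$ equal one vector $h\in F$. Since supports are countable, we can pass to an uncountable set $S$ of these ordinals such that $q_\alpha\in\ell_\beta$ whenever $\alpha<\beta$ are in $S$. The vectors $q_\alpha^{\ge\alpha}$, $\alpha\in S$, then have disjoint supports.

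Put $A_\gamma=\co\{q_\alpha:\alpha\in S,\ \alpha\ge\gamma\}\subseteq Q$. Each element of $A_\gamma$ has the form $h+d+t$, where $\|d\|\le1/4$, the support of $t$ lies in $[\gamma,\omega_1)$, and $3\le\|t\|\le4$. The lower bound uses the additivity of the $\ell^1$-norm on disjoint supports. Consequently
\begin{equation}\label{shift}
A_\gamma-p\subseteq B_\gamma\quad\mbox{for all }p\in h+\tfrac34C\mbox{ and all }\gamma<\omega_1.
\end{equation}

No $A_\gamma$ is small. By (c), the elements of $X$ that are bounded above on $A_\gamma$ span a finite-dimensional space $N_\gamma$. These spaces increase with $\gamma$. A nondecreasing integer-valued function on $\omega_1$ is eventually constant, so $N=\bigcup_\gamma N_\gamma$ is finite-dimensional. The separation theorem gives
$$\cl A_\gamma=\pi_N^{-1}\big(\cl\pi_N(A_\gamma)\big).$$
The sets $\cl\pi_N(A_\gamma)$ form a decreasing $\omega_1$-sequence of nonempty closed subsets of the Lindel\"of space $N^*$. Hence they have a common point $v$. By Lemma \ref{ball}, there is $z\in h+\frac14C$ with $\pi_N(z)=v$.

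Let $M=N^\perp$ and $p\in z+\frac12(C\cap M)$. Then $\pi_N(p)=v$, so $p\in\cl A_\gamma$ for all $\gamma$. By \eqref{shift}, $0\in\cl((Q-p)\cap B_\gamma)$ for all $\gamma$. According to (d), the nearly closed set $Q-p$ contains a ladder, and so it contains $0$. Thus $p\in Q$.\epf

\noindent{\bf Proof of Theorem \ref{main}.} Assertion (iii) follows from Lemma \ref{ball} with $M=F$.

To prove (i), consider first a nearly closed subspace of $F$. By Proposition \ref{dich}, it is closed or contains a closed subspace of finite codimension. In the second case it is closed by Lemma \ref{cyl}. So $X$ is a Pt\'ak space.

Now let $Q$ be liftable. If $Q$ is small, it is closed. Otherwise take $z$, $\varepsilon$ and $M$ from Proposition \ref{dich}. By Lemma \ref{ball}, Proposition \ref{lift} applies to $Q-z$ and $D=\varepsilon(C\cap M)$. It gives $z+M\subseteq Q$, and $Q$ is closed by Lemma \ref{cyl}. Property $(D)$ follows from Theorem \ref{general}(i).

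For (ii), let $V\subseteq X$ be an infinite-dimensional closed subspace, and let $U\subseteq V$ be closed, absolutely convex and absorbing in $V$. Every element of $V$ is bounded on $U^\circ\subseteq F$. So (c) gives $V^\perp\subseteq U^\circ\subseteq F_\alpha$ for some $\alpha$. Let $U'$ be the polar of $U^\circ$ in $Z_\alpha$, and let $V'$ be the annihilator of $V^\perp$ in $Z_\alpha$. The restriction map $r_\alpha:X\to Z_\alpha$ is continuous and onto, and the bipolar theorem gives $U=r_\alpha^{-1}(U')$ and $V=r_\alpha^{-1}(V')$. Hence $U'$ is closed, absolutely convex and absorbing in the Fr\'echet space $V'$. It is a neighbourhood of $0$ there, so $U$ is a neighbourhood of $0$ in $V$.

In particular, $X$ is barrelled. For active $\alpha$, applying \eqref{inv} to the positive multiples of $u_\alpha$ shows that $T_\alpha$ is unbounded. So all bounded subsets of $X$ are finite-dimensional, and $X$ is a Montel space. Finally, $T_\alpha^\perp\subseteq F_\alpha$ for active $\alpha$. Add to $T_\alpha$ one preimage under $r_\alpha$ of each point of a countable dense subset of $Z_\alpha$. The resulting countable set has zero annihilator, so $X$ is separable.\epf

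\begin{remark}\rm
The failure in (iii) can be stated in terms of conjugation. The $\ell^1$-norm is a finite convex function on $X^*$ that is weak$^*$ lower semicontinuous on every weak$^*$ bounded set. Yet its biconjugate with respect to $(X^*,X)$ is identically zero, since $C^\circ=\{0\}$.
\end{remark}

\section{Fenchel and Lagrange duality}

We finish by stating what Theorem \ref{main} gives for the two classical primal-dual pairs. Throughout this section we assume $\diamondsuit$, and $X$ is the space of Theorem \ref{main}.

For proper convex functions $f,g:X\to\B$ consider
$$(P_F)\ \ \inf_{x\in X}\{f(x)+g(x)\},\qquad (D_F)\ \ \sup_{y^*\in X^*}\{-f^*(-y^*)-g^*(y^*)\}.$$

\begin{theorem}
Assume $\diamondsuit$ and let $X$ be as above. If $f$ and $g$ are lower semicontinuous and $0\in\sqri(\dom f-\dom g)$, then
$$(f+g)^*(x^*)=\min_{y^*\in X^*}\{f^*(x^*-y^*)+g^*(y^*)\}\quad\forall x^*\in X^*.$$
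In particular, $v(P_F)=v(D_F)$, the problem $(D_F)$ has a solution, and $\epi f^*+\epi g^*$ is closed in $X^*\times\R$.
\end{theorem}

\pf Take $Y=X$ and $\Phi(x,y)=f(x)+g(x-y)$. Then $\pr_Y\dom\Phi=\dom f-\dom g$ and $\Phi^*(x^*,y^*)=f^*(x^*+y^*)+g^*(-y^*)$. The closed subspace $\cone(\dom f-\dom g)$ is barrelled by Theorem \ref{main}(ii), so Proposition \ref{class}(ii) gives the formula. It implies that $\epi f^*+\epi g^*=\epi(f+g)^*$.\epf

Next, let $Y$ be a Fr\'echet space or $X$ itself, and let $P\subseteq Y$ be a convex cone containing $0$, with positive dual cone $P^*$. Let $S\subseteq X$ be convex and $f:X\to\B$ proper and convex. Let $g:X\to Y$ have a convex epigraph $\epi_Pg=\{(x,y):y\in g(x)+P\}$. Consider
$$(P_L)\ \ \inf\{f(x):x\in S,\ g(x)\in-P\},\qquad (D_L)\ \ \sup_{y^*\in P^*}\inf_{x\in S}\{f(x)+\langle y^*,g(x)\rangle\}.$$

\begin{theorem}
Assume $\diamondsuit$ and let $X$ and $Y$ be as above. If $S$ and $\epi_Pg$ are closed, $f$ is lower semicontinuous and $0\in\sqri(g(S\cap\dom f)+P)$, then $v(P_L)=v(D_L)$ and $(D_L)$ has a solution.
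\end{theorem}

\pf The function $\Phi(x,y)=f(x)+\delta_S(x)+\delta_{\epi_Pg}(x,y)$ is proper, convex and lower semicontinuous, and $\pr_Y\dom\Phi=g(S\cap\dom f)+P$. The value $-\Phi^*(0,-y^*)$ equals the inner infimum in $(D_L)$ for $y^*\in P^*$, and $-\infty$ otherwise. Closed subspaces of $Y$ are barrelled, so Proposition \ref{class}(ii) applies.\epf

\begin{remark}\rm
In the notation of \cite{BC}, the conditions $(RC_i^F)$ and $(RC_i^L)$, $i\in\{2,3,4,5\}$, therefore remain sufficient in $X$ for the problems above when the Fr\'echet hypothesis on $X$ is deleted. The implication from $(RC_5^F)$ to the closedness-type condition $(RC_8^F)$ also survives. Its usual proof invokes the Krein--\v Smulian theorem, whose conclusion is false in $X$.
\end{remark}

\end{document}
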